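# Quantum marginal Fisher analysis without block-encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal Fisher analysis (MFA) compresses labeled data by building two nearest-neighbor graphs and solving a generalized eigenvalue problem (GEP). The main result of Li, Song, Qin, Li and Gao is that, for $N$ samples of dimension $M$ held in quantum memory, this can be done with error $\varepsilon$ in time $\mathcal O(N^{3/2}\,\mathrm{polylog}(NM)/\varepsilon)$. We give a short proof of this bound under the same hypotheses. The graphs are found by quantum search. Their nearest-neighbor property bounds the trace of the scatter matrix, and the Cauchy–Schwarz inequality then shows that the GEP can be solved classically from the first $\mathcal O(\min\{N,1/\varepsilon\})$ coordinates of the data. No block-encoding or quantum eigensolver is needed. The argument also covers enhanced, multiple and kernel MFA.

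**Keywords:** quantum machine learning, dimensionality reduction, marginal Fisher analysis, graph construction, Rayleigh–Ritz method

## 1. Introduction

Dimensionality reduction is a basic step in machine learning, and an expensive one on large datasets. It has therefore been a natural target for quantum algorithms, beginning with principal component analysis [1] and linear discriminant analysis [2].

Marginal Fisher analysis (MFA) [3] uses both the labels and the local geometry of the data. It seeks directions that keep neighbors of the same class together and separate close samples of different classes. Enhanced MFA (EMFA) [4] and multiple MFA (MMFA) [5] choose the latter pairs differently, and kernel MFA (KMFA) [6] replaces the data matrix by a kernel matrix. The direct classical implementation of MFA costs $\mathcal O(N^2M+M^3)$.

Li *et al.* [7] gave the quantum bound $\mathcal O(N^{3/2}\,\mathrm{polylog}(NM)/\varepsilon)$. After constructing the graphs, they build block-encodings of the weight, degree, Laplacian and scatter matrices. They then call the quantum GEP solver of Shao and Liu [8], search for the smallest eigenvalues, and read out the result by Hadamard tests. We know of no other derivation of the bound. More recent work on quantum GEP solvers [9] also starts from block-encodings.

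Here we replace everything after the graph construction by one small classical diagonalization. Two elementary lemmas justify this. The first says that the scatter matrix has bounded trace. The second implies that most eigenvectors of the problem restricted to a few coordinates are nearly null vectors of the full problem. Thus either $M$ is small and the whole GEP can be solved, or $M$ is large and a few coordinates suffice.

The graph construction is not new. It follows Ref. [7] and Wiebe, Kapoor and Svore [10], and uses minimum finding [11] with noisy values, as developed in Refs. [12,13]. We include a proof. Restricting an eigenproblem to a subspace is the Rayleigh–Ritz method [14]. The closest work on the classical side [15,16] uses small principal submatrices, together with the fact that a normalized matrix has few large eigenvalues, to approximate the spectrum and the outlying eigenvectors. We need eigenvectors at the other end of the spectrum. The idea that a Frobenius-norm bound can make quantum linear algebra unnecessary comes from the dequantization literature [17,18].

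Section 2 fixes the problem and the tools. Section 3 states the theorems and proves correctness, Section 4 counts the running time, and Section 5 concludes. Appendix A treats the error of numerical diagonalization.

## 2. Preliminaries

### 2.1. Marginal Fisher analysis and its variants

Let $X\in\mathbb R^{N\times M}$ have rows $x_1,\dots,x_N$, divided into $n_c$ classes of more than $k_1$ samples each. For a pair $e=(i,j)$, put

$$\ell_e=\|x_i-x_j\|^2,\qquad w_e=\|x_i\|^2+\|x_j\|^2 .$$

Note that $\ell_e\le 2w_e$. MFA selects pairs of smallest length $\ell_e$ from two kinds of candidate sets.

- For each $i$, it selects $k_1$ pairs $(i,j)$ with $j\neq i$ in the class of $i$. These form the edge set $\mathcal E$ of the *intrinsic graph*.
- For each class, it selects $k_2$ pairs $(i,j)$ with $i$ inside and $j$ outside the class. These form the edge set $\mathcal E^{\rm P}$ of the *penalty graph*.

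Both graphs are simple and undirected. With $L$ and $L^{\rm P}$ their Laplacians and $\mu>0$, set

$$\begin{aligned}
A&=X^{\rm T}LX=\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)(x_i-x_j)^{\rm T},\\
B&=\mu I+X^{\rm T}L^{\rm P}X=\mu I+\sum_{\{i,j\}\in\mathcal E^{\rm P}}(x_i-x_j)(x_i-x_j)^{\rm T}.
\end{aligned}\tag{1}$$

Let $0\le\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of $Au=\lambda Bu$, and let $m<M$. A *solution* of $(A,B)$ is a matrix $U$ whose $m$ columns are $B$-orthogonal eigenvectors for $\lambda_1,\dots,\lambda_m$. The compressed vectors are $y_i=U^{\rm T}x_i$.

EMFA restricts the penalty candidates of a class to the classes with the nearest mean vectors. MMFA selects $k_2$ penalty pairs between every two classes. KMFA replaces $X$ in Eq. (1) by a kernel matrix $K$. As in Ref. [7], we take $K=XX^{\rm T}$.

### 2.2. Input model and accuracy

We use the input model of Ref. [7]. Entries, row norms and labels can be queried in superposition, and the states $|x_i\rangle=\|x_i\|^{-1}\sum_lX_{il}|l\rangle$ can be prepared controlled on $i$. These operations and their inverses cost $\widetilde{\mathcal O}(1)$, where $\widetilde{\mathcal O}$ hides factors $\mathrm{polylog}(NM/\varepsilon)$. At this cost their errors can be made any inverse polynomial, and hence negligible over the whole computation. Stored numbers have $\widetilde{\mathcal O}(1)$ bits. Time counts gates and classical arithmetic operations.

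**Hypothesis (H).** The quantities $k_1,k_2,n_c,m,\|X\|_{\rm F}$ and $1/\mu$ are $\mathcal O(1)$, and $\mu\le1$.

This is the setting of the bound in Ref. [7, Eq. (36)]. There $\|X\|_{\rm F}$ is taken to be constant, and $k_1,k_2,n_c,m$ are absorbed into the $\mathcal O$. So is the factor $\omega^{\rm P}\kappa_B$ of Eq. (35) there, which accounts for our condition on $\mu$. Indeed, the GEP is invariant under $(X,\mu)\mapsto(tX,t^2\mu)$, so only the ratio $\|X\|_{\rm F}^2/\mu$ matters. If $M>n_ck_2$, the least eigenvalue of $B$ is $\mu$, and $\omega^{\rm P}\kappa_B$ is at least this ratio. If $M\le n_ck_2$, the GEP has constant size and no condition on $\mu$ is needed. We do not need the further assumption of Ref. [7] that the classes are balanced.

Reference [7] allows additive error $\varepsilon$ in distances, eigenvalues and compressed vectors. The next two definitions make this precise.

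**Definition 1** (approximate graphs). Two graphs are *$\varepsilon$-graphs* if they are formed as above, except that each selection need only satisfy

$$\ell_e-\varepsilon w_e\le \ell_f+\varepsilon w_f\tag{2}$$

for every selected candidate $e$ and every unselected candidate $f$.

Thus each selection is exact after the lengths are changed by at most $\varepsilon w_e\le\varepsilon\|X\|_{\rm F}^2$.

**Definition 2** (approximate solution). A matrix $U$ is an *$\varepsilon$-solution* of $(A,B)$ if it is a solution of a symmetric pair $(\tilde A,\tilde B)$ with

$$\pm(\tilde A-A)\preceq\varepsilon B,\qquad \pm(\tilde B-B)\preceq\varepsilon B .$$

This is the usual backward error. It implies eigenvalue errors and eigenvector residuals of order $\varepsilon$, and it requires no spectral gap.

### 2.3. Standard tools

**Fact 1** (amplitude amplification and estimation [19, Theorems 3 and 12, Eq. (8)]). Let $\mathcal A$ be a circuit without measurements whose output passes a given test with probability $a$.

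(a) If $a>0$, a passing output can be found, without knowing $a$, with an expected $\mathcal O(1/\sqrt a)$ uses of $\mathcal A^{\pm1}$. The procedure consists of runs that each end in a measurement. A run with $s$ uses multiplies the passing component of $\mathcal A|0\rangle$ by a scalar of modulus at most $s$.

(b) A circuit without measurements, using $\mathcal A^{\pm1}$ $\mathcal O(1/\varepsilon)$ times, outputs $a$ to within $\varepsilon$ with probability at least $8/\pi^2$.

Truncating and repeating in (a), or taking medians in (b), lowers the failure probability to $\beta$ at the cost of a factor $\mathcal O(\log(1/\beta))$.

**Fact 2** (dense diagonalization). Given a real symmetric $d\times d$ matrix $H$ with $\|H\|\le1$, one can compute a real $Q$ and a diagonal $D$ with $\|H-QDQ^{\rm T}\|\le\delta$ and $\|Q^{\rm T}Q-I\|\le\delta$ in

(a) $d^3\,\mathrm{polylog}(d/\delta)$ operations, by the QR algorithm [14];

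(b) $d^{5/2}\,\mathrm{polylog}(d/\delta)$ operations [20], since $d\times d$ matrices can be multiplied in $\mathcal O(d^{5/2})$ operations [21].

Part (b) is used only for $\varepsilon<N^{-1/2}$, where the stage costs of Ref. [7] no longer add up to the stated bound (see Section 4). In the main text we treat diagonalization as exact. Appendix A removes this idealization, after which "exact solution" means "$\delta$-solution for any prescribed $\delta=(\varepsilon/NM)^{\mathcal O(1)}$".

## 3. Quantum algorithm

**Theorem 1** (MFA). Assume (H) and let $0<\varepsilon\le1/4$. There is a quantum algorithm with running time

$$\mathcal O\big(N^{3/2}\,\mathrm{polylog}(NM)/\varepsilon\big)$$

that outputs, with probability at least $4/5$:

- $\varepsilon$-graphs for $X$;
- an $\varepsilon$-solution $U$ of their pair $(A,B)$, listed by its nonzero entries, together with its eigenvalues;
- all compressed vectors $y_i=U^{\rm T}x_i$.

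If $\lambda_{m+1}>\varepsilon$, then $U$ is an exact solution of $(A,B)$.

In particular, $U$ consists of the true eigenvectors whenever precision $\varepsilon$ suffices to separate $\lambda_m$ from $\lambda_{m+1}$. The constant $4/5$ can be replaced by any constant below 1.

**Theorem 2** (variants). Theorem 1 also holds for MMFA, and for EMFA with the nearest classes determined from squared distances accurate to $\varepsilon$. For KMFA, the $\varepsilon$-graphs, an $\varepsilon$-solution with unit columns, and the compressed vectors to within $\varepsilon$ can be computed with the same probability in time $\widetilde{\mathcal O}(N^{3/2}/\varepsilon+N/\varepsilon^2)$.

### 3.1. Quantum marginal Fisher analysis

**Stage 1: Constructing the graphs**

**Lemma 1** (selecting a pair). Let $\Omega$ be $\{i\}\times[N]$ or $[N]^2$. Let $S\subseteq\Omega$ be a nonempty set whose membership can be tested in time $\widetilde{\mathcal O}(1)$. In time $\widetilde{\mathcal O}(\sqrt{|\Omega|}/\varepsilon)$, with any inverse-polynomial failure probability, one can find $e\in S$ satisfying Eq. (2) for all $f\in S$.

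**Proof** The Hadamard test on $|x_i\rangle$ and $|x_j\rangle$ returns 0 with probability $(1+\langle x_i|x_j\rangle)/2$. Moreover,

$$\ell_{ij}=w_{ij}-2\|x_i\|\|x_j\|\langle x_i|x_j\rangle,\qquad 2\|x_i\|\|x_j\|\le w_{ij}.$$

By Fact 1(b), a circuit of cost $\widetilde{\mathcal O}(1/\varepsilon)$ therefore attaches to $e\in S$ a key of $\widetilde{\mathcal O}(1)$ bits that is within $\varepsilon w_e$ of $\ell_e$, except with inverse-polynomial probability $\beta$. Give pairs outside $S$ the key $\infty$. Let $\mathcal A$ apply this circuit to the uniform superposition over $\Omega$.

Let $t$ be $\min_{f\in S}(\ell_f+\varepsilon w_f)$, rounded down to a key value. The output of $\mathcal A$ has key at most $t$ with probability at least $1/(2|\Omega|)$. So for any threshold $t'\ge t$, Fact 1(a) finds an output with key at most $t'$ within $\widetilde{\mathcal O}(\sqrt{|\Omega|})$ uses, except with probability $\beta$. Bisection on $t'$ thus returns a pair $e$ with key at most $t$, after $T=\widetilde{\mathcal O}(\sqrt{|\Omega|})$ uses in all.

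By the last sentence of Fact 1(a), the probability that any run returns an inaccurate key is at most $T^2\beta$, which is negligible for small enough $\beta$. An accurate key gives $\ell_e-\varepsilon w_e\le t$, and Eq. (2) follows. ∎

Apply Lemma 1 $k_1$ times for each sample and $k_2$ times for each class, each time removing from the candidate set the pairs already selected from it. With probability at least $9/10$, this gives $\varepsilon$-graphs as classical edge lists.

**Stage 2: Solving the GEP**

The degrees of the intrinsic graph may be large, but its total weight is bounded.

**Lemma 2** (trace bound). For $\varepsilon$-graphs with $\varepsilon\le1/4$,

$$\operatorname{Tr}A\le2\sum_{e\in\mathcal E}w_e\le60k_1^2\|X\|_{\rm F}^2 .$$

**Proof** The first inequality holds because $\operatorname{Tr}A=\sum_{e\in\mathcal E}\ell_e$.

Suppose that, among the candidates of $i$, the pair $(i,j)$ is selected and $(i,l)$ is not. Equation (2) gives $\ell_{ij}\le\frac14w_{ij}+\frac94w_{il}$. Since $\|x_j\|^2\le2\|x_i\|^2+2\ell_{ij}$,

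$$w_{ij}\le3\|x_i\|^2+2\ell_{ij}\le3w_{il}+\tfrac12w_{ij}+\tfrac92w_{il}.$$

Hence $w_{ij}\le15w_{il}$.

Order each class cyclically, and let $S_i$ consist of the $k_1$ successors of $i$. Since $i$ selects exactly $k_1$ neighbors, $S_i$ contains either an unselected index or $j$ itself. In both cases $w_{ij}\le15\sum_{l\in S_i}w_{il}$. Every index lies in exactly $k_1$ of the sets $S_i$, so

$$\sum_{e\in\mathcal E}w_e\le15k_1\sum_i\sum_{l\in S_i}w_{il}=30k_1^2\|X\|_{\rm F}^2 .\qquad∎$$

**Lemma 3** (nearly null vectors). Let $C\succeq0$, and let $v_1,\dots,v_d$ be orthonormal vectors with $v_i^{\rm T}Cv_j=0$ for $i\ne j$. Then at most $\operatorname{rank}C$ of the vectors $Cv_j$ are nonzero, and

$$\sum_j\|Cv_j\|\le\operatorname{Tr}C .$$

**Proof** Discard the indices with $Cv_j=0$, and put $q_j=C^{1/2}v_j/\|C^{1/2}v_j\|$. The $q_j$ are orthonormal and lie in the range of $C$, which proves the first claim. By the Cauchy–Schwarz inequality,

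$$\sum_j\|Cv_j\|=\sum_j\|C^{1/2}v_j\|\,\|C^{1/2}q_j\|\le\Big(\sum_jv_j^{\rm T}Cv_j\Big)^{1/2}\Big(\sum_jq_j^{\rm T}Cq_j\Big)^{1/2}\le\operatorname{Tr}C.\qquad∎$$

Now set

$$\tau=1+\frac{60k_1^2\|X\|_{\rm F}^2}{\mu},\qquad r=\min\Big\{N,\Big\lceil\frac{2m\tau}{\varepsilon}\Big\rceil\Big\},\qquad d=\min\{M,10mr\},\tag{3}$$

and run the following classical procedure.

> **Algorithm 1** Solving the GEP from $d$ coordinates
>
> 1. Read the first $d$ columns of $X$. Use Eq. (1) to form the leading $d\times d$ blocks $A_d,B_d$ of $A,B$.
> 2. Compute a $B_d$-orthonormal eigenbasis $u_1,\dots,u_d$ of $(A_d,B_d)$. Regard these as vectors in $\mathbb R^M$ whose remaining coordinates are zero.
> 3. If $d=M$, return the $m$ lowest eigenpairs. If $d<M$, return a uniformly random set of $m$ of the vectors $u_j$, each with eigenvalue 0.

**Proof of correctness** If $d=M$, the output is an exact solution. Suppose that $d<M$, so that $d=10mr$.

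Put $C=B^{-1/2}AB^{-1/2}$ and $v_j=B^{1/2}u_j$. By Eq. (1), $\operatorname{rank}C\le N$ and $B\succeq\mu I$. Lemma 2 then gives $\operatorname{Tr}C\le\tau$. The $u_j$ are supported on the first $d$ coordinates, so

$$v_i^{\rm T}v_j=u_i^{\rm T}B_du_j=\delta_{ij},\qquad v_i^{\rm T}Cv_j=u_i^{\rm T}A_du_j=0\quad(i\ne j).$$

Lemma 3 therefore yields

$$\#\{j:\|Cv_j\|>\varepsilon/(2m)\}\le r.\tag{4}$$

The random set avoids all these indices with probability at least $1-mr/d=9/10$. In that event, the orthogonal projector $P$ onto the span of the chosen $v_j$ satisfies $\|CP\|\le\varepsilon/2$. Put $\tilde C=(I-P)C(I-P)$. Then

$$\|C-\tilde C\|=\|CP+PC(I-P)\|\le\varepsilon .$$

So $\tilde A=B^{1/2}\tilde CB^{1/2}$ satisfies $\pm(\tilde A-A)\preceq\varepsilon B$. It is positive semidefinite and annihilates the chosen $u_j$. These vectors are therefore eigenvectors for the $m$ smallest eigenvalues of $(\tilde A,B)$, all equal to 0, and they form an $\varepsilon$-solution.

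Finally, Eq. (4) also holds for an orthonormal eigenbasis of $C$. Thus at least $M-r$ of the $\lambda_j$ are at most $\varepsilon$. When $d<M$ we have $M-r>m$, and so $\lambda_{m+1}\le\varepsilon$. Hence $\lambda_{m+1}>\varepsilon$ forces $d=M$, where the output is exact. ∎

**Stage 3: Computing the compressed vectors**

Scale the columns of $U$ to unit length, and compute $y_i=U^{\rm T}x_i$ from the $d$ columns of $X$ already read. No estimation is involved. If the states $|u_j\rangle$ are wanted, each can be prepared from its $d$ amplitudes with $\widetilde{\mathcal O}(d)$ gates.

The total failure probability of the three stages is at most $1/5$.

### 3.2. Quantum enhanced and multiple marginal Fisher analysis

Stages 2 and 3 work for any penalty graph with $\mathcal O(1)$ edges. For MMFA, it is enough to apply Lemma 1 to the candidates between each two classes.

For EMFA, we first need the distances between the class means $\nu_p$. Read all row norms, and let $a_p\le\|X\|_{\rm F}$ be the mean norm in class $p$. If $a_p=0$, then $\nu_p=0$. For $a_pa_q>0$, a circuit with $\widetilde{\mathcal O}(N)$ gates draws $i$ from class $p$ and $j$ from class $q$ independently, with probabilities proportional to the norms. The Hadamard test on this pair returns 0 with probability

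$$\frac12\Big(1+\frac{\nu_p^{\rm T}\nu_q}{a_pa_q}\Big).$$

Fact 1(b) gives all the products $\nu_p^{\rm T}\nu_q$, and hence all squared distances to within $\varepsilon$, in time $\widetilde{\mathcal O}(N/\varepsilon)$. This fixes the candidate sets, and Lemma 1 does the rest.

### 3.3. Quantum kernel marginal Fisher analysis

Keep Stage 1. Define $d$ by Eq. (3), with $N$ in place of $M$ and $\tau=1+240k_1^2\|X\|_{\rm F}^4/\mu$. Using the Hadamard test and Fact 1(b), estimate each entry $K_{il}$ with $l\le d$ to within $\varepsilon\|x_i\|\|x_l\|$. Let $\hat K$ be $K$ with these entries replaced by their estimates. Its other columns will not be read. The rows of the two matrices satisfy

$$\|K_i\|\le\|X\|_{\rm F}\|x_i\|,\qquad\|\hat K_i-K_i\|\le\varepsilon\|X\|_{\rm F}\|x_i\|.\tag{5}$$

Substitute $\hat K$ for $X$ in Eq. (1). By Eq. (5), the term of an edge $e$ has trace at most $8\|X\|_{\rm F}^2w_e$, and it differs in norm by $\mathcal O(\varepsilon w_e)$ from the corresponding term for $K$. By Lemma 2 and $|\mathcal E^{\rm P}|=\mathcal O(1)$, the new $\tau$ is a valid trace bound, and the pairs $(A,B)$ for $\hat K$ and $K$ differ by $\mathcal O(\varepsilon)$.

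Stages 2 and 3, run on $\hat K$, therefore give an $\mathcal O(\varepsilon)$-solution for $K$ and the vectors $U^{\rm T}K_i$ to within $\mathcal O(\varepsilon)$. Dividing $\varepsilon$ by a constant gives the accuracy in Theorem 2.

## 4. Complexity analysis

**(i) Complexity for MFA**

Stage 1 calls Lemma 1 $k_1N$ times with $|\Omega|=N$ and $n_ck_2$ times with $|\Omega|=N^2$. It costs $\widetilde{\mathcal O}(N^{3/2}/\varepsilon)$.

By Eq. (3), $d=\mathcal O(\min\{N,1/\varepsilon\})$. In Stage 2, $A_d=E^{\rm T}E$, where $E$ is the $\mathcal O(N)\times d$ matrix of truncated edge differences, and $B_d$ is formed in the same way. The GEP is solved by diagonalizing first $B_d$ and then $B_d^{-1/2}A_dB_d^{-1/2}$. With ordinary matrix multiplication and Fact 2(a), this costs $\widetilde{\mathcal O}(Nd^2+d^3)=\widetilde{\mathcal O}(N/\varepsilon^2)$. Stage 3 costs $\mathcal O(Nd)$. The total is

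$$\widetilde{\mathcal O}\big(N^{3/2}/\varepsilon+N/\varepsilon^2\big).\tag{6}$$

As Table 1 shows, this equals the sum of the stage costs in Ref. [7], although the work is distributed differently.

**Table 1.** Stage costs under (H), up to polylogarithmic factors.

| Stage | Ref. [7] | This paper, with Fact 2(a) |
|---|---|---|
| Graphs | $N^{3/2}/\varepsilon$ | $N^{3/2}/\varepsilon$ |
| GEP | $N^{1/2}/\varepsilon$ for one run of the solver | $N/\varepsilon^2$, classical |
| Compression | $N/\varepsilon^2$ | $N/\varepsilon$, classical |

For $\varepsilon\ge N^{-1/2}$, Eq. (6) is $\widetilde{\mathcal O}(N^{3/2}/\varepsilon)$. For smaller $\varepsilon$, the term $N/\varepsilon^2$ dominates in both columns, but ours can be reduced. Cut $E$ into $\mathcal O(N/d)$ square blocks and use Fact 2(b). Stage 2 then costs

$$\widetilde{\mathcal O}\big((N/d)\,d^{5/2}\big)=\widetilde{\mathcal O}\big(N\,d^{1/2}\,d\big)=\widetilde{\mathcal O}\big(N^{3/2}/\varepsilon\big).$$

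It remains to remove $\varepsilon$ from the logarithms. If $\varepsilon\ge(NM)^{-4}$, then $\log(1/\varepsilon)=\mathcal O(\log(NM))$. Otherwise, classical MFA already runs in time $(N^2M+M^3)\,\mathrm{polylog}(1/\varepsilon)=\mathcal O(1/\varepsilon)$. This completes the proof of Theorem 1. ∎

**(ii) Complexities for EMFA, MMFA and KMFA**

The penalty graphs of EMFA and MMFA cost $\widetilde{\mathcal O}(N/\varepsilon)$, so the total is unchanged. KMFA adds $Nd$ estimates of cost $\widetilde{\mathcal O}(1/\varepsilon)$ each, which stays within Eq. (6). This completes the proof of Theorem 2. ∎

For comparison, the last stage of the KMFA algorithm in Ref. [7] costs $\widetilde{\mathcal O}(N^{3/2}/\varepsilon^2)$.

## 5. Conclusion

We have proved the running-time bound of Li *et al.* for MFA, and their bounds for its variants, from quantum search, a trace bound and the Cauchy–Schwarz inequality. Because the eigenvectors are computed classically, there is no search over eigenvalues and no repeated preparation of eigenstates. Neither of these costs is included in the count in Ref. [7]. We have not tried to optimize the dependence on the constants in (H).

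The proof also shows the limits of the theorem. When $M\gg1/\varepsilon$, the normalization forces most eigenvalues below $\varepsilon$, so additive accuracy $\varepsilon$ is a weak requirement on the directions returned. Moreover, the polylogarithmic dependence on $M$ is not a quantum effect. Given classical length-squared sampling access, the inner-product estimator of Ref. [17] builds $\varepsilon$-graphs in time $\widetilde{\mathcal O}(N^2/\varepsilon^2)$, and Stages 2 and 3 are already classical. It would be interesting to know whether a quantum eigensolver helps when relative accuracy is required.

## Appendix A: Inexact diagonalization

Under (H), $B\succeq\mu I$ and $\|A\|,\|B\|=\mathcal O(1)$. Let $\delta$ be a sufficiently small inverse polynomial in $NM/\varepsilon$. Apply Fact 2 to $B_d$ to obtain $Q$ and $D$, and put $R=QD^{-1/2}$. Apply it to $R^{\rm T}A_dR$ to obtain $Q'$ and a diagonal $\Theta$. If both calls use a small constant multiple of $\delta$, then $Z=RQ'$ satisfies

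$$\|Z^{\rm T}B_dZ-I\|\le\delta,\qquad\|Z^{\rm T}A_dZ-\Theta\|\le\delta .$$

Algorithm 1 uses the columns of $Z$ as the $u_j$. They are exact eigenvectors of the pair

$$\hat A_d=Z^{-\rm T}(\Theta+\delta I)Z^{-1},\qquad\hat B_d=Z^{-\rm T}Z^{-1},$$

and they are $\hat B_d$-orthonormal.

Let $\hat A,\hat B$ be $A,B$ with their leading blocks replaced by $\hat A_d,\hat B_d$. Then $\|\hat B-B\|=\mathcal O(\delta)$, and $\hat A-A$ is positive semidefinite with norm $\mathcal O(\delta)$ and rank at most $d$. Hence $\hat C=\hat B^{-1/2}\hat A\hat B^{-1/2}$ is positive semidefinite, and $\operatorname{Tr}\hat C\le\tau-1+\mathcal O(d\delta)\le\tau$.

Only the rank bound used in Eq. (4) needs a replacement. Put $v_j=\hat B^{1/2}u_j$. The numbers $v_j^{\rm T}\hat Cv_j$ are the diagonal entries of $\Theta+\delta I$. This diagonal matrix is within $2\delta$ of $Z^{\rm T}A_dZ$, which has rank at most $N$. By Weyl's inequality, all but $N$ of these numbers are at most $2\delta$. For those indices,

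$$\|\hat Cv_j\|\le\sqrt{2\delta\tau}\le\varepsilon/(2m).$$

So Eq. (4) holds for $\hat C$, and the proof in Section 3.1 applies to $(\hat A,\hat B)$. The output is a $2\varepsilon$-solution of $(A,B)$, and an $\mathcal O(\delta)$-solution when $d=M$. Rescaling $\varepsilon$ and $\delta$ by constants gives the stated accuracy.
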